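\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\RE}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\begin{document}

\title{Amortized measured relative entropies of quantum states and channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The measured relative entropy is superadditive: a pair of states can be worth more when measured jointly with an unrelated pair, a catalyst, than when measured alone. We ask how large this gain can be for a catalyst of dimension $m$. For positive definite states $\rho$ and $\sigma$, we prove that appending them to any catalyst raises its measured relative entropy by at most the Umegaki relative entropy $D(\rho\|\sigma)$, and we determine how fast the best catalysts approach this value. For almost every pair in each dimension $d\geq3$, the shortfall is $(\kappa/\pi^2+o(1))(\ln m/m)^2$, where $3\kappa$ is an explicit quantum Fisher information. For non-commuting pairs, the shortfall is of order $1/m^2$ if and only if the orbit $\sigma^{it}\rho\sigma^{-it}$ is periodic, as it is for qubits. The shortfall also bounds from below the loss in Stein exponent of every test that reads copies one at a time into an $m$-dimensional quantum memory. For channels and orders $\alpha\geq1$, we prove that the amortized and regularized measured R\'enyi relative entropies coincide.
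\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

If many copies of a state may be measured jointly, the best exponent for testing $\rho$ against $\sigma$ is the Umegaki relative entropy $D(\rho\|\sigma)$ \cite{HP91,ON00}. If each copy is measured separately, it is the measured relative entropy $D^M(\rho\|\sigma)$ \cite{Don86}, which is strictly smaller for non-commuting positive definite states \cite{BFT17}. Huang and Wilde \cite{HW24} showed that $D^M$, its R\'enyi variants, and their extensions to channels can be computed by semi-definite programming. They encode the measurement in a positive operator $\omega$, following \cite{BFT17}, and pass from states to channels by letting $\omega$ act on a reference system as well.

In their channel quantities, the input is the same under both hypotheses. The reference system is therefore useless when the channels simply prepare $\rho$ and $\sigma$. Amortization \cite{WBHK20} lets the input depend on the hypothesis and subtracts its distinguishability. For an additive divergence of states, this still changes nothing. But $D^M$ is not additive, and so we are led to
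\begin{equation}\label{eq:Am}
A_m(\rho\|\sigma)\coloneqq\sup_{\tau,\upsilon}\left\{D^M(\tau\otimes\rho\|\upsilon\otimes\sigma)-D^M(\tau\|\upsilon)\right\},
\end{equation}
where $\tau$ and $\upsilon$ are states on $\mathbb{C}^m$. We call $(\tau,\upsilon)$ a catalyst. It knows nothing about $\rho$ and $\sigma$ beyond its own evidence for the hypothesis, and that evidence is paid for in full. Clearly $A_1=D^M$. How large can $A_m$ become, and how large a catalyst does it take?

\subsection{Summary of results}

Let $\rho$ and $\sigma$ be positive definite. We first show that $A_m\leq D$ for all $m$. Equivalently, the Donsker--Varadhan inequality has an operator form: for every Hermitian $H_{RB}$,
\begin{equation}\label{eq:DV}
\Tr_B[\rho_BH]\leq\ln\Tr_B[\sigma_Be^{H}]+D(\rho\|\sigma)I_R .
\end{equation}
Proposition~\ref{prop:remainder} gives the slack in \eqref{eq:DV} exactly.

Our main result, Theorem~\ref{thm:main}, concerns the shortfall $\delta_m\coloneqq D-A_m$. For almost every pair in dimension $d\geq3$,
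\begin{equation}\label{eq:headline}
\delta_m=\left(\frac{\kappa}{\pi^2}+o(1)\right)\left(\frac{\ln m}{m}\right)^2,
\end{equation}
with $\kappa$ given in \eqref{eq:kappa}. For non-commuting pairs, $\delta_m$ is of order $1/m^2$ exactly when $\sigma^{it}\rho\sigma^{-it}$ is periodic in $t$. The logarithm is thus governed by the arithmetic of the spectrum of $\sigma$. For example, let $\rho$ be a positive definite qutrit state with no zero entries. Then $\delta_m$ is of order $1/m^2$ for $\sigma=\operatorname{diag}(1,2,4)/7$, whereas \eqref{eq:headline} holds for $\sigma=\operatorname{diag}(1,2,3)/6$.

Every sequential test with an $m$-dimensional quantum memory and vanishing type I error loses at least $\delta_m$ in its exponent (Proposition~\ref{prop:stream}). We prove only this converse for such tests. Finally, for $\alpha\geq1$, we show that amortizing the measured R\'enyi relative entropy of channels is the same as regularizing it (Proposition~\ref{prop:channels}).

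We know of no earlier study of $A_m$. The pinching bound $nD(\rho\|\sigma)-D^M(\rho^{\otimes n}\|\sigma^{\otimes n})\leq(d-1)\ln(n+1)$ \cite{HP91,Hay02} implies, by telescoping, that $\delta_m\leq(d-1)\ln(n+1)/n$ for $m=d^{n-1}$. Chain rules for the Umegaki and sandwiched divergences of channels appear in \cite{FFRS20,FF21,BT22}. They have an unmeasured divergence of the inputs on the right-hand side, and they follow from ours by regularization. Xu and Fang \cite{XF26} give a polynomial bound on the reference dimension needed to approximate the amortized Umegaki relative entropy of channels. Sequential discrimination with a small quantum memory was studied for pure states in \cite{BCZ12}. The power of a fixed memory is raised as a question, for a composite problem, in \cite{Price27}.

Several of our tools are borrowed. Inequality \eqref{eq:DV}, without its remainder, can also be deduced from Lieb's triple-matrix inequality \cite{Lieb73}, and it is close in spirit to \cite{BSW23,LKH23}. A related Taylor remainder is used in \cite{XF26}. Our catalysts begin as wave packets on a ladder, like the coherence reservoirs of \cite{Aberg14}, and we shrink them by the rational Krylov method \cite{BR09}. The converse uses two classical facts: the Fej\'er kernel bounds the atoms of a measure, and a squared cosine has the least Fisher information among densities on an interval.

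\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:states} develops the basic properties of $A_m$ and states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove its upper and lower bounds. Section~\ref{sec:channels} treats channels, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Measured relative entropies}

The quantities $D^M$ and $D^M_\alpha$ are the suprema, over all measurements, of the classical relative entropy and R\'enyi relative entropy of the outcomes. We set $D_1^M\coloneqq D^M$. For a state $\tau$ and $\upsilon\geq0$, we have \cite{BFT17}
\begin{align}
D^M(\tau\|\upsilon)&=\sup_{\omega>0}\left\{\Tr[\tau\ln\omega]-\ln\Tr[\upsilon\omega]\right\}\label{eq:var1}\\
&=\sup_{\omega>0}\left\{\Tr[\tau\ln\omega]-\Tr[\upsilon\omega]+1\right\},\label{eq:var2}\\
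D^M_\alpha(\tau\|\upsilon)&=\sup_{\omega>0}\left\{\tfrac1\nu\ln\Tr[\tau\omega^\nu]-\ln\Tr[\upsilon\omega]\right\},\quad \nu\coloneqq1-\tfrac1\alpha,\ \alpha>1.\label{eq:var3}
\end{align}
These quantities obey data processing and are superadditive. They are at most $D$ and the sandwiched R\'enyi relative entropy $\widetilde D_\alpha$, respectively, and they regularize to them \cite{HP91,MO15}.

\subsection{The orbit of $\rho$ under $\sigma^{it}$}

Until Section~\ref{sec:channels}, $\rho$ and $\sigma$ are fixed positive definite states of a $d$-dimensional system $B$. We write
\[
\rho=\sum_ar_a|a\rangle\!\langle a|,\qquad\Theta\coloneqq-\ln\sigma=\sum_k\theta_kP_k,\qquad Q\coloneqq[\rho,\Theta],
\]
where the $P_k$ are spectral projections. Matrix entries refer to the basis $\{|a\rangle\}$, so that $Q_{ba}=(r_b-r_a)\Theta_{ba}$. For an operator $Z_{RB}$, let $\E_\rho(Z)\coloneqq\Tr_B[\rho_BZ]$. Define
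\begin{equation}\label{eq:kappa}
\kappa\coloneqq2\sum_{a,b}|Q_{ab}|^2\int_0^1\frac{\lambda(1-\lambda)}{\lambda r_a+(1-\lambda)r_b}\,d\lambda .
\end{equation}
It is positive if and only if $[\rho,\sigma]\neq0$. The number $3\kappa$ is the squared speed of the orbit $\sigma^{it}\rho\sigma^{-it}$ in one of Petz's monotone metrics \cite{Petz96}. The distance of the orbit from its starting point is
\begin{equation}\label{eq:Delta}
\Delta(t)\coloneqq\|\sigma^{it}\rho\sigma^{-it}-\rho\|_{\mathrm{HS}},\quad
\Delta(t)^2=4\sum_{k,l}\|P_k\rho P_l\|_{\mathrm{HS}}^2\sin^2\frac{t(\theta_k-\theta_l)}{2}.
\end{equation}
The zeros of $\Delta$ form a closed subgroup of $\mathbb{R}$.

\begin{definition}
A non-commuting pair is \emph{periodic} if $\Delta$ has a positive zero. The least such zero is its period $t_*$. The pair is \emph{non-resonant} if $t^{-1}\ln\Delta(t)\to0$ as $t\to\infty$.
\end{definition}

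\begin{remark}\label{rem:generic}
Call $\theta_k-\theta_l\neq0$ a frequency if $P_k\rho P_l\neq0$. By \eqref{eq:Delta}, a non-commuting pair is periodic if and only if all ratios of frequencies are rational. This covers qubits.

Suppose instead that a ratio $x=\nu_1/\nu_2$ of frequencies is irrational and not a Liouville number. By \eqref{eq:Delta}, each $t\nu_i/2\pi$ is within $O(\Delta(t))$ of an integer $n_i$, so $|n_2x-n_1|=O(\Delta(t))$. Hence $\Delta(t)\geq t^{-O(1)}$ for large $t$, and the pair is non-resonant. Since Liouville numbers form a null set, Lebesgue-almost every pair is non-resonant when $d\geq3$. An irrational ratio of logarithms of positive algebraic numbers is not Liouville \cite[Theorem~3.1]{Baker75}. So if $\sigma$ has algebraic eigenvalues, every non-commuting pair is periodic or non-resonant.
\end{remark}

\subsection{Zolotarev's bound}

Let $a_1<a_2<a_3<a_4$ have cross-ratio $\chi=\frac{(a_3-a_1)(a_4-a_2)}{(a_3-a_2)(a_4-a_1)}$. Among rational functions $r$ with numerator and denominator of degree at most $k$, the infimum of $\sup_{[a_3,a_4]}|r|/\inf_{[a_1,a_2]}|r|$ is at most $4\exp(-\pi^2k/\ln(16\chi))$ \cite[Corollary~4.2]{BT17}. By a M\"obius transformation, for every $L>0$ there is such an $r$ with
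\begin{equation}\label{eq:zol}
\left|\frac{r(w)}{r(-t)}\right|\leq Z\coloneqq5\exp\!\left(-\frac{\pi^2k}{L+3}\right)\qquad\text{for }1\leq w\leq e^L,\ t\geq0 .
\end{equation}

\section{Amortized measured relative entropy of states}\label{sec:states}

\subsection{Definition and basic properties}

\begin{definition}[Amortized measured relative entropy]
For $m\in\mathbb{N}$, define $A_m(\rho\|\sigma)$ by \eqref{eq:Am}, with the supremum over states on $\mathbb{C}^m$ such that $D^M(\tau\|\upsilon)<\infty$. Set $\delta_m\coloneqq D(\rho\|\sigma)-A_m(\rho\|\sigma)$.
\end{definition}

Embedding a catalyst into a larger space shows that $A_m$ is non-decreasing in $m$. It limits what a small quantum memory can achieve. A \emph{sequential test with memory $m$} receives $n$ copies one at a time. At each step it applies a quantum instrument, with finitely many outcomes, that takes the memory $\mathbb{C}^m$ and the new copy back to $\mathbb{C}^m$. The instrument may depend on the entire classical record. At the end, the test measures the memory and decides.

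\begin{proposition}\label{prop:stream}
Consider sequential tests with memory $m$ whose probability of rejecting $\rho$ tends to zero. Their probability $\beta_n$ of accepting when the state is $\sigma$ satisfies
$\limsup_n-\frac1n\ln\beta_n\leq D(\rho\|\sigma)-\delta_m$.
\end{proposition}

\begin{proof}
After $j$ steps, record and memory are in the state $\bigoplus_hp_h\tau_h$ or $\bigoplus_hq_h\upsilon_h$. Pinching $\omega$ to block-diagonal form does not decrease the objective in \eqref{eq:var2}, by operator concavity of the logarithm. The measured relative entropy of these two states is therefore
\[
\Phi_j=D(p\|q)+\sum_hp_hD^M(\tau_h\|\upsilon_h).
\]
Appending a copy raises each $D^M(\tau_h\|\upsilon_h)$ by at most $A_m$, and the instrument cannot raise the total. Hence $\Phi_n\leq nA_m$. Data processing to the final decision gives $(1-o(1))\ln(1/\beta_n)\leq nA_m+\ln2$.
\end{proof}

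\subsection{Variational formulas}

For an operator $\omega_{RB}>0$ and a unit vector $\psi$ on $R$, define
\[
\varepsilon(\omega,\psi)\coloneqq D(\rho\|\sigma)-\langle\psi|\E_\rho(\ln\omega)-\ln\E_\sigma(\omega)|\psi\rangle .
\]

\begin{proposition}\label{prop:var}
$\delta_m=\inf\varepsilon(\omega,\psi)$, where the infimum is over all $\omega$ and $\psi$ with $\dim R\leq m$.
\end{proposition}

\begin{proof}
Write $W=\E_\sigma(\omega)$, and let $c$ be the supremum of $D(\rho\|\sigma)-\varepsilon(\omega,\psi)$. Then $\E_\rho(\ln\omega)\leq\ln W+cI$, so
\[
\Tr[(\tau\otimes\rho)\ln\omega]-\ln\Tr[(\upsilon\otimes\sigma)\omega]\leq c+\Tr[\tau\ln W]-\ln\Tr[\upsilon W].
\]
By \eqref{eq:var1}, $A_m\leq c$.

Conversely, fix $\omega$ and $\psi$, and put $\tau=|\psi\rangle\!\langle\psi|$ and $\upsilon=\int_0^\infty(W+t)^{-1}\tau(W+t)^{-1}dt$. Then $\Tr[\upsilon W]=1$, and $\upsilon$ is the gradient at $W$ of the concave function $W'\mapsto\Tr[\tau\ln W']$. Thus $W$ is optimal in \eqref{eq:var2}, and $D^M(\tau\|\upsilon)=\langle\psi|\ln W|\psi\rangle$. Using $\omega$ in \eqref{eq:var2} gives $D^M(\tau\otimes\rho\|\upsilon\otimes\sigma)\geq\langle\psi|\E_\rho(\ln\omega)|\psi\rangle$. Normalizing $\upsilon$ shifts both divergences equally, so $A_m\geq c$.
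\end{proof}

We next change variables. Here $R$ may be infinite-dimensional, provided that $\omega$ and $\omega^{-1}$ are bounded. Set
\[
K\coloneqq\ln\E_\sigma(\omega),\qquad J\coloneqq K\otimes I+I\otimes\Theta,\qquad M\coloneqq e^{-J/2}\omega e^{-J/2}.
\]
Since $\E_\sigma(\omega)=e^{K/2}\Tr_B[M]e^{K/2}$, we have $\Tr_B[M]=I$. Consequently $M\leq d\,\Tr_B[M]\otimes I=dI$. Conversely, every bounded Hermitian $K$ and every positive invertible $M$ with $\Tr_B[M]=I$ arise in this way, from $\omega=e^{J/2}Me^{J/2}$.

Let $s(z)\coloneqq1/(2\cosh(z/2))$, so that $\int s^2=1$. With $\psi_a\coloneqq\psi\otimes|a\rangle$ and $y\in\mathbb{R}$, define
\[
S_a(y)\coloneqq s(J-y)\psi_a,\quad F_a(y)\coloneqq(M-r_a)S_a(y),\quad G_a(y)\coloneqq M+r_ae^{y-J}.
\]

\begin{proposition}\label{prop:remainder}
For all such $\omega$ and $\psi$,
\begin{equation}\label{eq:remainder}
\varepsilon(\omega,\psi)=\sum_a\int_{\mathbb{R}}\langle F_a(y)|G_a(y)^{-1}|F_a(y)\rangle\,dy .
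\end{equation}
In particular, \eqref{eq:DV} holds and $A_m(\rho\|\sigma)\leq D(\rho\|\sigma)$.
\end{proposition}

\begin{proof}
Let $Y=e^J$ and $X_a=\omega/r_a$, so that $\varepsilon=\sum_ar_a\langle\psi_a|\ln Y-\ln X_a|\psi_a\rangle$. With $R_t=(Y+t)^{-1}$, the resolvent identity gives
\[
\ln Y-\ln X_a=\int_0^\infty R_t\left[(X_a-Y)(X_a+t)^{-1}(X_a-Y)-(X_a-Y)\right]R_t\,dt .
\]
Substitute $t=e^y$, and use $t^{1/2}Y^{1/2}R_t=s(J-y)$ together with
\[
r_a(X_a-Y)=Y^{1/2}(M-r_a)Y^{1/2},\qquad Y^{1/2}(X_a+t)^{-1}Y^{1/2}=r_aG_a(y)^{-1}.
\]
The first term yields the right-hand side of \eqref{eq:remainder}. The second yields
\[
\sum_a\int\langle S_a|r_a-M|S_a\rangle\,dy=1-\sum_a\int\langle S_a|M|S_a\rangle\,dy .
\]
The last sum over $a$ is a trace over $B$, so we may evaluate it in an eigenbasis of $\Theta$. In each term, shift $y$ by the eigenvalue of $\Theta$. The sum becomes $\int\langle\psi|s(K-y)\Tr_B[M]s(K-y)|\psi\rangle\,dy=1$, and the second term vanishes.
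\end{proof}

\subsection{Optimizing over catalysts of a given dimension}

If $\rho$ and $\sigma$ commute, then $\delta_m=0$ for all $m$. Otherwise, we have the following.

\begin{theorem}\label{thm:main}
Let $\rho$ and $\sigma$ be non-commuting positive definite states, and let $m\to\infty$.
\begin{enumerate}
\item For every such pair, $\delta_m\leq(\kappa/\pi^2+o(1))(\ln m/m)^2$.
\item If the pair is non-resonant, then $\delta_m=(\kappa/\pi^2+o(1))(\ln m/m)^2$.
\item If the pair is periodic with period $t_*$, then
\[
\frac{\kappa t_*^2}{4}\leq\liminf m^2\delta_m\leq\limsup m^2\delta_m<\infty .
\]
If it is not periodic, then $m^2\delta_m\to\infty$.
\end{enumerate}
\end{theorem}

The proof separates two effects. If the spectral distribution of $K$ in $\psi$ is spread over a length $L$, the least possible $\varepsilon$ is about $\kappa\pi^2/L^2$. For a non-resonant pair, reaching this value takes about $(\ln L)/\pi^2$ eigenvalues of $K$ per unit length. Hence $L\approx\pi^2m/\ln m$. For a periodic pair, a bounded number per unit length suffices to reach order $1/L^2$.

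\section{Upper bounds on the shortfall}\label{sec:upper}

Let $(U_u\xi)(x)\coloneqq\xi(x-u)$ denote translation, and let $r_{\min}\coloneqq\min_ar_a$.

\subsection{A continuous catalyst}

\begin{lemma}\label{lem:cont}
For each large $L$, there are $\omega$ and $\psi$, with $R=L^2([0,L])$, such that $I\leq\E_\sigma(\omega)\leq e^LI$ and $\varepsilon(\omega,\psi)\leq(\kappa\pi^2+o(1))/L^2$.
\end{lemma}

\begin{proof}
Fix $h>0$ and real functions $\phi,\gamma\in C_c^\infty(0,1)$ with $\phi\geq0$ and $\|\phi\|_2=1$. Put
\[
\psi(x)=L^{-1/2}\phi(x/L),\qquad g(x)=L^{-1}\gamma(x/L).
\]
We work first on $L^2(\mathbb{R})$, where $K$ is multiplication by $x$. The unitary $V=\sum_kU_{\theta_k}\otimes P_k$ satisfies $VJV^\dagger=K\otimes I$. The operator
\[
(\Gamma\xi)(x)\coloneqq h^{-1}\left[g(x-\tfrac h2)\xi(x-h)-g(x+\tfrac h2)\xi(x+h)\right]
\]
is anti-Hermitian, as is $Q$, and $\|\Gamma\|=O(1/L)$. Define
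\[
M'\coloneqq V^\dagger(I\otimes\rho+\Gamma\otimes Q)V\geq(1-O(1/L))\,V^\dagger(I\otimes\rho)V .
\]
Since $\Tr[P_kQ]=0$ for every $k$, we have $\Tr_B[M']=I$. Let $M$ be the compression of $M'$ to $L^2([0,L])\otimes\mathbb{C}^d$. For large $L$, the pair $(K,M)$ defines an admissible $\omega$ with $\E_\sigma(\omega)=e^K$.

The operator $M'$ moves supports by a bounded distance, so $MS_a=M'S_a$ for large $L$. Write $z=x-y$. Then $(VS_a(y))(x)=s(z)\sum_k\psi(x-\theta_k)P_k|a\rangle$. By Taylor's theorem, the sum equals $\psi(x)|a\rangle-\psi'(x)\Theta|a\rangle$ up to an error $O(L^{-2})$ in $L^2(dx)$. Using $(\rho-r_a)\Theta|a\rangle=Q|a\rangle$, we obtain
\[
(VF_a(y))(x)=-\left[\psi'(x)s(z)+g(x)\psi(x)s_h(z)\right]Q|a\rangle+O(L^{-2}),
\]
where $s_h(z)=(s(z+h)-s(z-h))/h$ and the error is measured in $L^2(dx\,dy)$.

The formula $\langle F|G^{-1}|F\rangle=\sup_\xi\{2\RE\langle\xi|F\rangle-\langle\xi|G|\xi\rangle\}$ and the lower bound on $M'$ give
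\[
\langle F_a|G_a^{-1}|F_a\rangle\leq(1+O(1/L))\,\langle VF_a|(\rho+r_ae^{y-K})^{-1}|VF_a\rangle .
\]
The weight on the right is at most $1/r_{\min}$. Proposition~\ref{prop:remainder} now yields
\begin{equation}\label{eq:limit}
\limsup_{L\to\infty}L^2\varepsilon\leq\sum_{a,b}|Q_{ba}|^2\iint\frac{|\phi'(u)s(z)+\gamma(u)\phi(u)s_h(z)|^2}{r_b+r_ae^{-z}}\,dz\,du .
\end{equation}

Take $\gamma=\phi\phi'/(\phi^2+h)$ and let $h\to0$. Then $\gamma\phi\to\phi'$ and $s_h\to2s'$ in $L^2$. Also $s+2s'=2s/(1+e^z)$. With the substitution $\lambda=e^z/(1+e^z)$, the right-hand side of \eqref{eq:limit} tends to
\[
\|\phi'\|_2^2\sum_{a,b}|Q_{ba}|^2\int_0^1\frac{4\lambda(1-\lambda)^2}{\lambda r_b+(1-\lambda)r_a}\,d\lambda=\kappa\|\phi'\|_2^2 .
\]
The equality follows by symmetrizing under $(a,b,\lambda)\to(b,a,1-\lambda)$. Finally, let $\phi$ approach $\sqrt2\sin(\pi u)$ in $H^1$, so that $\|\phi'\|_2^2\to\pi^2$.
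\end{proof}

\subsection{Compression to finite dimension}

\begin{lemma}\label{lem:compress}
If $I\leq\E_\sigma(\omega)\leq e^LI$ and $m\geq k+\lceil L\rceil+1$, then $\delta_m\leq\varepsilon(\omega,\psi)+2Z^2$, with $Z$ as in \eqref{eq:zol}.
\end{lemma}

\begin{proof}
Let $W=\E_\sigma(\omega)$ and $n=\lceil L\rceil$. Let $q_0$ be the denominator of the function $r$ in \eqref{eq:zol}, in lowest terms, and put $q_1(w)=q_0(w)\prod_{j=1}^n(w+e^j)$. The subspace
\[
\cS\coloneqq\left\{p(W)q_1(W)^{-1}\psi:\ p\text{ a polynomial},\ \deg p\leq k+n\right\}
\]
contains $\psi$ and has dimension at most $m$. Compress $\omega$ to $\cS\otimes\mathbb{C}^d$. By the operator Jensen inequality, this does not decrease $\langle\psi_a|\ln\omega|\psi_a\rangle$. It replaces $W$ by its compression $W_\cS$. Hence $\varepsilon$ increases by at most
\begin{align*}
\langle\psi|\ln W_\cS-\ln W|\psi\rangle&=\int_0^\infty\langle\psi|(W+t)^{-1}-(W_\cS+t)^{-1}|\psi\rangle\,dt\\
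&=\int_0^\infty\min_{\xi\in\cS}\left\|(W+t)^{1/2}\left((W+t)^{-1}\psi-\xi\right)\right\|^2dt .
\end{align*}
Define
\[
r_t(w)\coloneqq\begin{cases}r(w),&t\leq1,\\ r(w)\,w/(w+e^j),&e^{j-1}<t\leq e^j,\ 1\leq j\leq n,\\ r(w)\,w,&t>e^n.\end{cases}
\]
In each case, \eqref{eq:zol} gives $|r_t(w)/r_t(-t)|\leq2Zw/(w+t)$ for $1\leq w\leq e^L$. For all but finitely many $t$, the vector $\xi=(1-r_t(W)/r_t(-t))(W+t)^{-1}\psi$ is defined and lies in $\cS$, because the pole at $-t$ cancels. The integral is therefore at most $4Z^2\langle\psi|\int_0^\infty W^2(W+t)^{-3}dt|\psi\rangle=2Z^2$. Proposition~\ref{prop:var} completes the proof.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}

Fix $\beta\in(0,1)$, and choose $L=(1-\beta)\pi^2m/\ln m$ and $k=m-\lceil L\rceil-1$. Then $Z^2=m^{-2/(1-\beta)+o(1)}=o(m^{-2})$. Lemmas~\ref{lem:cont} and~\ref{lem:compress} give
\[
\delta_m\leq\frac{\kappa+o(1)}{(1-\beta)^2\pi^2}\left(\frac{\ln m}{m}\right)^2 .
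\]
Letting $\beta\to0$ proves part~1.

Now let the pair be periodic, and put $h_*=2\pi/t_*$. Every frequency lies in $h_*\mathbb{Z}$, so
\[
M_0\coloneqq\sum_{k,l}U_{\theta_l-\theta_k}\otimes P_k\rho P_l
\]
acts on $\ell^2(h_*\mathbb{Z})\otimes\mathbb{C}^d$. Let $K$ again be the position operator. Then $M_0$ commutes with $J$, and $\Tr_B[M_0]=I$. Also $M_0\geq r_{\min}I$, because the Fourier transform turns $M_0$ into multiplication by unitary conjugates of $\rho$.

Let $M$ be the compression of $M_0$ to the sites $h_*,2h_*,\dots,mh_*$, and take $\psi(jh_*)\propto\sin(\pi j/(m+1))$ on these sites. Since $G_a\geq r_{\min}I$, Proposition~\ref{prop:remainder} gives
\[
r_{\min}\,\varepsilon\leq\sum_a\int\|s(J-y)(M_0-r_a)\psi_a\|^2dy=\sum_a\|(M_0-I\otimes\rho)\psi_a\|^2 .
\]
This is $O(m^{-2})$, because $\|U_u\psi-\psi\|=O(1/m)$ for each fixed $u\in h_*\mathbb{Z}$. \qed

\section{Lower bounds on the shortfall}\label{sec:lower}

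Let $\dim R\leq m$ and $\varepsilon=\varepsilon(\omega,\psi)$. Let $\mu$ be the spectral distribution of $K$ in the state $\psi$. It has at most $m$ atoms. Constants $C$ and implied constants never depend on $m$, $\omega$, or $\psi$.

We have $G_a(y+u)\leq d\,e^{|u|}(1+e^{y-J})$. The Cauchy--Schwarz inequality and \eqref{eq:remainder} thus give, for every function $f$ and all $a,b,u$,
\begin{equation}\label{eq:CS}
\int\left|\langle f(J-y)\psi_b|F_a(y+u)\rangle\right|dy\leq e^{|u|/2}\left(d\,\varepsilon\int|f(z)|^2(1+e^{-z})\,dz\right)^{1/2}.
\end{equation}

\subsection{A Fisher information bound}

The supremum of $\int(2g'-g^2)\,d\mu$ over functions $g$ is the Fisher information of $\mu$. The next lemma bounds this expression for slowly varying $g$.

\begin{lemma}\label{lem:fisher}
There are numbers $\kappa'$ arbitrarily close to $\kappa$, each with a constant $C$, such that the following holds. For every smooth real $g$ with $g'$ compactly supported,
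\begin{multline*}
\varepsilon\geq\frac{\kappa'}{4}\int(2g'-g^2)\,d\mu\\
-C\left[\|g''\|_\infty+\|g'\|_2^2+\|g\|_\infty\left(\|g'\|_\infty+\|g'\|_2+\|g\|_\infty\sqrt\varepsilon\right)\right].
\end{multline*}
\end{lemma}

\begin{proof}
\emph{Test vectors.} For small $h>0$ and a constant $c>0$ to be chosen, define
\[
w_{ab}(z)\coloneqq\frac{e^{3z/2}}{(e^z+e^h)(e^z+e^{-h})(r_a+r_be^z)},\qquad f_{ab}\coloneqq c\,Q_{ba}w_{ab}.
\]
Then $f_{ab}(z)=O(e^{-3|z|/2})$, and $f_{ab}=0$ if $r_a=r_b$. Otherwise the three poles in $e^z$ are distinct for small $h$. Since $s(z-u)=e^{(z+u)/2}/(e^z+e^u)$, partial fractions give a finite sum
\[
f_{ab}(z)=\sum_u\eta_{ab}(u)\,s(z-u).
\]
From $w_{ba}(z)=w_{ab}(-z)$ and $Q^\dagger=-Q$, we obtain
\begin{equation}\label{eq:anti}
\eta_{ba}(-u)=-\overline{\eta_{ab}(u)}.
\end{equation}
Put $T_a(y)\coloneqq\sum_{b,u}\eta_{ab}(u)g(y+u/2)S_b(y+u)$. By \eqref{eq:remainder},
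\begin{equation}\label{eq:dual}
\varepsilon\geq\sum_a\int\left(2\RE\langle T_a|F_a\rangle-\langle T_a|G_a|T_a\rangle\right)dy .
\end{equation}

\emph{The linear term.} The sum
\[
\sum_a\int\langle T_a|M|S_a\rangle\,dy=\sum_{a,b,u}\overline{\eta_{ab}(u)}\int g(y)\langle S_b(y+\tfrac u2)|M|S_a(y-\tfrac u2)\rangle\,dy
\]
is purely imaginary, by \eqref{eq:anti} and $M=M^\dagger$. The unknown $M$ therefore drops out of the linear term, leaving $-2\RE\sum_ar_a\int\langle T_a|S_a\rangle\,dy$. With $k_u(z)=s(z-\frac u2)s(z+\frac u2)$, we have
\[
\int\langle T_a|S_a\rangle\,dy=\sum_{b,u}\overline{\eta_{ab}(u)}\iint k_u(z)\,\langle b|g(x+\Theta-z)|a\rangle\,dz\,d\mu(x).
\]
Only $b\neq a$ contributes, and then $\langle b|g(x+\Theta-z)|a\rangle=g'(x)\Theta_{ba}+O((1+z^2)\|g''\|_\infty)$. Also $\sum_u\overline{\eta_{ab}(u)}\int k_u=\int\overline{f_{ab}}\,s$. Since $\int w_{ab}s$ is symmetric in $a$ and $b$, the linear term in \eqref{eq:dual} equals
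\[
2cI_1\int g'\,d\mu+O(\|g''\|_\infty),\qquad I_1\coloneqq\frac12\sum_{a,b}|Q_{ab}|^2\int w_{ab}\,s\,dz .
\]

\emph{The quadratic term.} Let $T_a^0(y)\coloneqq g(y)\sum_bf_{ab}(J-y)\psi_b$. Consider the norm $(\int\langle\cdot|G_a|\cdot\rangle\,dy)^{1/2}$. In this norm, $T_a^0$ has size $O(\|g\|_\infty)$. The difference
\[
T_a-T_a^0=\sum_{b,u}\eta_{ab}(u)\left(g(y+u/2)-g(y)\right)S_b(y+u)
\]
has size $O(\|g'\|_2)$, because $s(z-u)^2(1+e^{-z})$ is bounded in $z$. Replacing $T_a$ by $T_a^0$ thus costs $O(\|g\|_\infty\|g'\|_2+\|g'\|_2^2)$. Next,
\[
G_a(y)f_{ab}(J-y)\psi_b=(r_b+r_ae^{y-J})f_{ab}(J-y)\psi_b+\sum_u\eta_{ab}(u)F_b(y+u).
\]
By \eqref{eq:CS}, the last sum contributes $O(\|g\|_\infty^2\sqrt\varepsilon)$ to $\int\langle T_a^0|G_a|T_a^0\rangle\,dy$. The first term contributes
\[
\sum_{b,b'}\iint\overline{f_{ab'}(z)}f_{ab}(z)(r_b+r_ae^{-z})\,\langle b'|g(x+\Theta-z)^2|b\rangle\,dz\,d\mu(x).
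\]
Here $\langle b'|g(x+\Theta-z)^2|b\rangle=\delta_{bb'}g(x)^2+O((1+|z|)\|g\|_\infty\|g'\|_\infty)$. Summing over $a$ and symmetrizing, the quadratic term is $c^2I_2\int g^2d\mu$ up to the stated errors, where
\[
I_2\coloneqq\frac12\sum_{a,b}|Q_{ab}|^2\int w_{ab}^2\,(1+e^{-z})(r_a+r_be^z)\,dz .
\]

\emph{The constant.} At $h=0$ we have $w_{ab}\,(1+e^{-z})(r_a+r_be^z)=s$, so $I_1=I_2$. The substitution $\lambda=e^z/(1+e^z)$ shows that this common value is $\kappa/4$. Choose $c=I_1/I_2$ and $\kappa'=4I_1^2/I_2$. By dominated convergence, $\kappa'\to\kappa$ as $h\to0$.
\end{proof}

\subsection{Smoothness of the spectral distribution}

We write Fourier transforms as $f(z)=\int\hat f(t)e^{itz}dt$. Fix a Schwartz function $\varphi\geq0$ with $\int\varphi=1$ and $\hat\varphi$ supported in $[-1,1]$. We can make $\varphi(0)$ arbitrarily close to $1/2\pi$. To do so, take $\varphi\propto|v|^2$, where $\hat v$ is a smooth approximation, supported in $[-\frac12,\frac12]$, of the indicator of that interval. For $\Lambda>0$, let
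\[
q(y)\coloneqq\int\Lambda\,\varphi(\Lambda(x-y))\,d\mu(x),\qquad\gamma(\Lambda)\coloneqq\inf_{0<t\leq\Lambda}\frac{\Delta(t)}{t}.
\]

\begin{lemma}\label{lem:smooth}
Fix $\Lambda_0>0$. If $\Lambda\geq\Lambda_0$ and $\gamma(\Lambda)>0$, then
\[
\|q'\|_1\leq C\gamma(\Lambda)^{-4}e^{\pi\Lambda/2}\sqrt\varepsilon,
\]
with $C$ independent of $\Lambda$.
\end{lemma}

\begin{proof}
For a Schwartz function $f$, define $\mathcal{C}_{ba}[f](y)\coloneqq(r_b-r_a)\langle\psi_b|f(J-y)|\psi_a\rangle$.

\emph{Modulated Gaussians.} Let $j\in\mathbb{Z}$ and $f_j(z)=e^{ijz/2-z^2}$. Since $\int s(z)e^{-itz}dz=\pi/\cosh(\pi t)$, we have $f_j(z)=\int\eta(u)s(z-u)\,du$, where
\[
\eta(u)=\frac{f_j(u+i\pi)+f_j(u-i\pi)}{2\pi},\qquad|\eta(u)|\leq Ce^{\pi|j|/2}e^{-u^2}.
\]
Hence $(M-r_a)f_j(J-y)\psi_a=\int\eta(u)F_a(y+u)\,du$, and likewise for $\overline{f_j}=f_{-j}$. Because $M$ is Hermitian,
\[
\mathcal{C}_{ba}[f_j^2]=\langle f_{-j}\psi_b|(M-r_a)f_j\psi_a\rangle-\langle(M-r_b)f_{-j}\psi_b|f_j\psi_a\rangle,
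\]
where $f_{\pm j}$ stands for $f_{\pm j}(J-y)$. By \eqref{eq:CS},
\begin{equation}\label{eq:gauss}
\|\mathcal{C}_{ba}[f_j^2]\|_1\leq Ce^{\pi|j|/2}\sqrt\varepsilon .
\end{equation}

\emph{Band-limited functions.} Let $\hat f$ be smooth and supported in $[-\Lambda,\Lambda]$. A fixed smooth partition of unity splits it into pieces supported in $[j-1,j+1]$, with $|j|\leq\Lambda+1$. The transform of $f_j^2$ is a constant times $e^{-(t-j)^2/8}$. So the $j$th piece is the transform of a convolution $\zeta_j*f_j^2$, where $\hat\zeta_j$ is supported in $[j-1,j+1]$ and has $C^1$ norm at most $C\|\hat f\|_{C^1}$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\|\zeta_j\|_1\leq C\|\hat f\|_{C^1}$. Summing \eqref{eq:gauss} over $j$ gives
\begin{equation}\label{eq:band}
\|\mathcal{C}_{ba}[f]\|_1\leq C\|\hat f\|_{C^1}e^{\pi\Lambda/2}\sqrt\varepsilon .
\end{equation}

\emph{Deconvolution.} Let $c_{ba}(t)\coloneqq\langle b|[\rho,e^{it\Theta}]|a\rangle$, so that $\sum_{a,b}|c_{ba}(t)|^2=\Delta(t)^2$. We have
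\begin{align*}
\mathcal{C}_{ba}[f](y)&=\int\hat f(t)\,c_{ba}(t)\,\langle\psi|e^{itK}|\psi\rangle e^{-ity}dt,\\
q'(y)&=\int(-it)\,\hat\varphi(t/\Lambda)\,\langle\psi|e^{itK}|\psi\rangle e^{-ity}dt .
\end{align*}
Therefore $q'=\sum_{a,b}\mathcal{C}_{ba}[f^{ba}]$, where
\[
\hat f^{ba}(t)\coloneqq-i\,\hat\varphi(t/\Lambda)\,\frac{\overline{c_{ba}(t)}/t}{\Delta(t)^2/t^2}.
\]
The functions $c_{ba}(t)/t=\int_0^1c_{ba}'(\lambda t)\,d\lambda$ are smooth and bounded, with bounded derivatives. The denominator is the sum of their squared moduli, and it is at least $\gamma(\Lambda)^2$ on $[-\Lambda,\Lambda]$. Thus $\|\hat f^{ba}\|_{C^1}\leq C\gamma(\Lambda)^{-4}$, and \eqref{eq:band} applies.
\end{proof}

\subsection{Counting eigenvalues}

\begin{lemma}\label{lem:count}
Fix $\beta\in(0,1)$ and $\Lambda_0>0$. Suppose that $\Lambda_0\leq\Lambda\leq\ln m$ and $\|q'\|_1\leq m^{-\beta}$. Put $\ell\coloneqq m/(\Lambda\varphi(0))$. Then there is a smooth, compactly supported $\chi:\mathbb{R}\to[0,1]$ such that, as $m\to\infty$,
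\[
\mu\{\chi=1\}=1-o(1),\qquad\int\chi\leq(1+o(1))\ell,\qquad\|\chi'\|_\infty=o(1).
\]
\end{lemma}

\begin{proof}
Partition $\mathbb{R}$ into intervals of length $b=m^{\beta/4}$, and let $p=1/(m\ln m)$. Call an interval $\mathcal{I}$ \emph{heavy} if $\mu(\mathcal{I})\geq p$, and \emph{regular} if $\int_{\mathcal{I}}|q'|\leq p/b^2$. Since $\mu$ has at most $m$ atoms, the heavy intervals carry mass at least $1-1/\ln m$. The irregular intervals have total length at most $b^3m^{-\beta}/p=m^{1-\beta/4}\ln m=o(\ell)$.

Let $\mathcal{I}$ be heavy and regular, and let $\bar q=\sup_{\mathcal{I}}q$. Obtain $\mathcal{I}^-$ by removing a length $\sqrt b$ from each end of $\mathcal{I}$. Because $\varphi$ is a Schwartz function,
\[
(b-2\sqrt b)\left(\bar q-\frac{p}{b^2}\right)\leq\int_{\mathcal{I}^-}q\leq\mu(\mathcal{I})+\int_{|x|\geq\Lambda\sqrt b}\varphi=\mu(\mathcal{I})+o(p).
\]
Hence $\bar q\leq(1+o(1))\mu(\mathcal{I})/b$. Every atom $x\in\mathcal{I}$ satisfies $\Lambda\varphi(0)\mu(\{x\})\leq q(x)\leq\bar q$. So $\mathcal{I}$ contains at least $(1-o(1))b\Lambda\varphi(0)$ atoms.

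There are at most $m$ atoms in all, so the heavy intervals have total length at most $(1+o(1))\ell$. Enlarge each by $\sqrt b$ on both sides. Let $\chi$ be the indicator of the resulting union, convolved with a fixed smooth probability density rescaled to $[-\sqrt b,\sqrt b]$. Then $\chi=1$ on the heavy intervals, $\int\chi\leq(1+o(1))\ell$, and $\|\chi'\|_\infty=O(b^{-1/2})$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}

For each $m$, choose $\omega$ and $\psi$ with $\varepsilon\leq\delta_m+m^{-3}$. By part~1, $\sqrt\varepsilon=O(\ln m/m)$. Fix $\beta\in(0,\frac12)$. We consider two choices of $\Lambda$.
\begin{enumerate}
\item[(i)] $\Lambda$ is a constant such that $\Delta$ has no zero in $(0,\Lambda]$. Then $\gamma(\Lambda)>0$, since $\Delta(t)/t\to\|Q\|_{\mathrm{HS}}>0$ as $t\to0$.
\item[(ii)] The pair is non-resonant and $\Lambda=(1-2\beta)\frac2\pi\ln m$. Then $\Delta$ has no positive zero, since its zeros form a group, and $\gamma(\Lambda)=m^{-o(1)}$.
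\end{enumerate}
In both cases, Lemma~\ref{lem:smooth} gives $\|q'\|_1\leq m^{-\beta}$ for large $m$. Let $\chi$ and $\ell$ be as in Lemma~\ref{lem:count}. Fix $\lambda>1$, and define
\[
g(x)\coloneqq\frac{2\pi}{\lambda\ell}\tan\!\left(\frac{\pi}{\lambda\ell}\left[\int_{-\infty}^x\chi-\frac12\int_{\mathbb{R}}\chi\right]\right).
\]
For large $m$, the argument of the tangent stays away from $\pm\pi/2$. We have
\[
2g'=\chi\left(g^2+\frac{4\pi^2}{\lambda^2\ell^2}\right).
\]
It follows that
\[
\|g\|_\infty=O(\ell^{-1}),\quad\|g'\|_\infty=O(\ell^{-2}),\quad\|g'\|_2^2=O(\ell^{-3}),\quad\|g''\|_\infty=o(\ell^{-2}).
\]
All error terms in Lemma~\ref{lem:fisher} are therefore $o(\ell^{-2})$. Moreover, $2g'-g^2=4\pi^2/(\lambda\ell)^2$ wherever $\chi=1$, and it is $O(\ell^{-2})$ elsewhere. Lemma~\ref{lem:fisher} gives
\[
\varepsilon\geq\frac{\kappa'\pi^2-o(1)}{\lambda^2\ell^2}=\frac{\kappa'\pi^2-o(1)}{\lambda^2}\,\frac{\Lambda^2\varphi(0)^2}{m^2}.
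\]
Let $m\to\infty$, and then let $\kappa'\to\kappa$, $\lambda\to1$, and $\varphi(0)\to1/2\pi$. We obtain
\[
\liminf_{m\to\infty}\frac{m^2\delta_m}{\Lambda^2}\geq\frac\kappa4 .
\]
In case (ii), letting $\beta\to0$ proves part~2. In case (i), let $\Lambda\uparrow t_*$ if the pair is periodic and $\Lambda\to\infty$ if it is not. This completes part~3. \qed

\section{Amortized measured R\'enyi relative entropy of channels}\label{sec:channels}

\subsection{Definition and basic properties}

Let $\cN$ and $\cM$ be channels from $A$ to $B$, both finite-dimensional, and let $\alpha\geq1$. Identity maps on reference systems are implicit. As in \cite{HW24}, with no energy constraint, $D_\alpha^M(\cN\|\cM)$ is the supremum of $D_\alpha^M(\cN(\tau)\|\cM(\tau))$ over states $\tau_{RA}$.

\begin{definition}
The amortized and regularized measured R\'enyi relative entropies are
\begin{align*}
D_\alpha^{M,\mathrm{am}}(\cN\|\cM)&\coloneqq\sup_{R,\tau_{RA},\upsilon_{RA}}\left\{D_\alpha^M(\cN(\tau)\|\cM(\upsilon))-D_\alpha^M(\tau\|\upsilon)\right\},\\
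D_\alpha^{M,\mathrm{reg}}(\cN\|\cM)&\coloneqq\lim_{n\to\infty}\tfrac1nD_\alpha^M(\cN^{\otimes n}\|\cM^{\otimes n}),
\end{align*}
where $R$ is finite-dimensional and $D_\alpha^M(\tau\|\upsilon)<\infty$.
\end{definition}

The limit exists in $[0,\infty]$ by superadditivity. It equals the regularized Umegaki ($\alpha=1$) or sandwiched ($\alpha>1$) divergence of the channels, as one sees by repeating a fixed block input and regularizing the output states.

\subsection{Variational formula and chain rule}

For $\omega_{RB}>0$, let $W=\cM^\dagger(\omega)>0$, and define
\[
c_\alpha(\omega)\coloneqq\begin{cases}\lambda_{\max}\!\left(\cN^\dagger(\ln\omega)-\ln W\right),&\alpha=1,\\ \frac1\nu\ln\lambda_{\max}\!\left(W^{-\nu/2}\cN^\dagger(\omega^\nu)W^{-\nu/2}\right),&\alpha>1,\ \nu=1-\frac1\alpha.\end{cases}
\]

\begin{proposition}\label{prop:channels}
For all $\alpha\in[1,\infty)$,
\[
D_\alpha^{M,\mathrm{am}}(\cN\|\cM)=\sup_{R,\,\omega>0}c_\alpha(\omega)=D_\alpha^{M,\mathrm{reg}}(\cN\|\cM).
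\]
In particular, $D_\alpha^M(\cN(\tau)\|\cM(\upsilon))\leq D_\alpha^M(\tau\|\upsilon)+D_\alpha^{M,\mathrm{reg}}(\cN\|\cM)$ for all states $\tau_{RA}$ and $\upsilon_{RA}$.
\end{proposition}

\begin{proof}
Applying the $n$ channels one at a time shows that $D_\alpha^{M,\mathrm{reg}}\leq D_\alpha^{M,\mathrm{am}}$. In \eqref{eq:var1} or \eqref{eq:var3}, the objective for the outputs at $\omega$ is at most $c_\alpha(\omega)$ plus the objective for the inputs at $W$. Hence $D_\alpha^{M,\mathrm{am}}\leq\sup c_\alpha(\omega)$. It remains to show that $c_\alpha(\omega)\leq D_\alpha^{M,\mathrm{reg}}$. We use $\omega^{\otimes n}$ in the variational formulas, with a pure input $\psi_n$.

Let $\alpha>1$ and $X=W^{-\nu/2}\cN^\dagger(\omega^\nu)W^{-\nu/2}$. The operator $W^{\otimes n}$ has $N=n^{O(1)}$ distinct eigenvalues. By the pinching inequality, it has a unit eigenvector $\psi_n$ with $\langle\psi_n|X^{\otimes n}|\psi_n\rangle\geq\|X\|^n/N$. Its eigenvalue cancels in \eqref{eq:var3}, leaving $D_\alpha^M(\cN^{\otimes n}\|\cM^{\otimes n})\geq nc_\alpha(\omega)-\nu^{-1}\ln N$.

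Let $\alpha=1$. Take a unit eigenvector $\psi$ attaining $c_1(\omega)$, and fix $\beta>0$. Project $\psi^{\otimes n}$ onto the spectral subspace where $\ln W^{\otimes n}\leq n(\langle\psi|\ln W|\psi\rangle+\beta)$, and normalize to get $\psi_n$. By the law of large numbers, $\|\psi_n-\psi^{\otimes n}\|\to0$. The operator $(\cN^{\otimes n})^\dagger(\ln\omega^{\otimes n})$ has norm $O(n)$, so its expectation in $\psi_n$ is $n\langle\psi|\cN^\dagger(\ln\omega)|\psi\rangle+o(n)$. By \eqref{eq:var1}, $D^M(\cN^{\otimes n}\|\cM^{\otimes n})\geq n(c_1(\omega)-\beta)-o(n)$. Now let $n\to\infty$ and $\beta\to0$.
\end{proof}

For channels that prepare $\rho$ and $\sigma$, this shows that, for $\alpha>1$,
\[
D_\alpha^M(\tau\otimes\rho\|\upsilon\otimes\sigma)\leq D_\alpha^M(\tau\|\upsilon)+\widetilde D_\alpha(\rho\|\sigma),
\]
and that the last term cannot be replaced by a smaller constant.

\section{Conclusion}\label{sec:conclusion}

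Amortization turns the measured relative entropy into the Umegaki relative entropy. For non-resonant pairs of positive definite states, we found the exact leading term of the shortfall with an $m$-dimensional catalyst. Its constant combines a quantum Fisher information with Zolotarev's rate for rational approximation, and its logarithmic factor disappears exactly for periodic pairs.

We have not determined the constant for periodic pairs, or the exact order for the null set of pairs that are neither periodic nor non-resonant. Our constant for sequential tests is only a converse, and we do not claim that such tests attain it. It would also be interesting to find the dependence on the catalyst dimension for singular states, for orders $\alpha\neq1$, and for general channels, including those with the energy constraints of \cite{HW24}.

\end{document}
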